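# Envy-Free and Arbitrage-Free Pricing of Long Transfers in Inter-Datacenter Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng, Srikant and Chen gave near-optimal pricing schemes for a single link and for a single-source (tollbooth) tree, assuming additive prices and transfers of bounded duration. We ask how well revenue can be maximized when transfers may be long and every envy-free, arbitrage-free price list is allowed. Let unit prices lie in $[1,\bar p]$, and let the users' demands agree within a factor $\kappa$. On a single link, there is an approximation scheme if $\bar p\le2$. For fixed $\bar p>2$ and $\kappa>1$, the best polynomial-time ratio is $1+\Theta(\min\{\bar p-2,\kappa-1,1\})$ unless P = NP. On a tollbooth tree with transfers of at most $\bar t$ slots, we achieve ratio $O(\log\bar t)$. When demands are unrestricted and prices are written in binary, no constant ratio is possible unless P = NP, and our ratio is optimal up to a factor $O((\log\log\bar t)^2)$ under the Exponential Time Hypothesis. The tollbooth lower bounds hold even on a path, and they also apply to the original additive problem.**

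## I. Introduction

A backup can occupy an inter-datacenter link for hours, while other transfers last minutes. A provider has to price both. Zheng, Srikant and Chen [1] require the prices to be *envy-free* and *arbitrage-free*. They give $(1+\epsilon)$-approximation schemes for a single link and for a tollbooth network, which is a tree whose users share one source. These schemes rely on two restrictions: a request costs the sum of its item prices, and a transfer lasts at most a constant number $\bar t$ of slots.

Neither restriction follows from the economic requirements. Footnote 4 of [1] states these requirements directly for routes. A request should cost at least as much as any of its parts, and at most as much as the pieces of any splitting. We apply both rules to time windows as well, and call a price list that obeys them a *tariff*. Our question is: *how much of the best tariff's revenue can be obtained efficiently when transfers may be long?*

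One might expect almost all of it. Additive pricing has an approximation scheme on one link with arbitrary windows (for customers with budgets) [3], and on a tollbooth tree with one slot [1]. We show that neither result extends.

- For a single link, we give an approximation scheme when $\bar p\le2$, and a 10-approximation for arbitrary price ranges and demands.
- For every fixed $\bar p>2$, the single link problem is APX-hard, even with almost identical utilities. Our upper and lower bounds on the revenue loss match up to an absolute constant (Theorem 3).
- For the tollbooth case, we give an $O(\log\bar t)$-approximation.
- With prices written in binary, the tollbooth case has no constant-factor approximation unless P = NP. Under the Exponential Time Hypothesis (ETH), the best ratio is $\Omega(\log\bar t/(\log\log\bar t)^2)$ (Theorem 5). Both bounds also cover the item pricing problem of [1], so its bound on durations cannot simply be dropped.

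## II. Related Work

Item pricing of windows on one link is the highway problem of Guruswami *et al.* [2], for which Grandoni and Rothvoss gave an approximation scheme [3]. On trees with one slot, item pricing is polynomial with a common source and APX-hard without one [2]. Gamzu and Segev gave a sublogarithmic approximation for the latter case [4]. A single-source path with time windows is a weighted three-dimensional instance of the geometric pricing model of Chalermsook *et al.* [5], who proved APX-hardness in dimension four.

The closest work on tariffs is by Fiat and Wingarten [6]. They solve envy-free bundle pricing with unlimited supply in polynomial time, and our Lemma 1 is a version of that result. Their "multi envy-free" condition also forbids cheap covers. They prove it APX-hard for general bundles, and NP-hard on the highway by a reduction from Partition, which gives no approximation gap. The same two rules appear in transit fares [7] and query pricing [8].

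We borrow several techniques. Our constant-factor scheme uses random thresholds, as in metric partitioning [10], and a folklore interval dynamic program. The tollbooth reduction uses widely separated budgets, as in [11], and a set system in the style of Feige [12]. The single link reduction rests on the monotone expanders of Bourgain and Yehudayoff [14]; see also [15], [16].

## III. Preliminaries

### A. System Model

**Network and users.** The network is a tree rooted at the source. We write $v\preceq v'$ if $v$ lies on the route from the source to $v'$. There are $T$ slots and $N$ users. User $i$ has a destination $v_i$ and a window $I_i=[t_i^1,t_i^2]$ of at most $\bar t$ slots. At unit price $p\in[1,\bar p]$ she buys rate $D_i(p)\ge0$, where $D_i$ is non-increasing.

A demand is *regular* if it is positive, continuous and strictly decreasing on $[1,\bar p]$. Such a demand arises from an increasing, strictly concave, differentiable utility, as in Assumption 1 of [1]. To see this, extend it to a decreasing bijection $(0,\bar p+1]\to[0,\infty)$ and integrate the inverse.

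Demands are *$\kappa$-similar* if $D\le D_i\le\kappa D$ for one function $D$ and all $i$. This is Assumption 3 of [1], with $\kappa=\bar\beta/\underline\beta$. We assume similarity only where stated.

**Tariffs.** A tariff assigns a price $f(v,I)\in[1,\bar p]$ to every destination and window, subject to two rules.

- **(E)** $f(v,I)\le f(v',I')$ whenever $v\preceq v'$ and $I\subseteq I'$.
- **(A)** $f(v,I\cup J)\le f(v,I)+f(v,J)$ for adjacent windows $I$ and $J$.

Splitting a route imposes no further constraint, because a route that starts below the source can be priced like the full route to its destination. *Item pricing* sets $f(v,I)=\sum_e\sum_{t\in I}p_{e,t}$, where $p_{e,t}\ge0$ and $e$ ranges over the route to $v$. It satisfies (E) and (A).

### B. Problem Formulation

**Problem:** *Revenue Maximization with Tariffs*

**Objective:** Maximize $\sum_i p_iD_i(p_i)$

**Subject to:** $p_i=f(v_i,I_i)$ for a tariff $f$.

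We denote the optimum by $OPT$. An $\alpha$-approximation earns at least $OPT/\alpha$.

As in [1], the *grid* consists of the prices $\hat p_k=(1+\epsilon)^k$ for $0\le k\le K=\lfloor\log_{1+\epsilon}\bar p\rfloor$. Rounding a user's price down to the grid loses at most a factor $1+\epsilon$ of her revenue. Our schemes query demands only on the grid, so they keep the information complexity $O(NK)$ of [1]. They run in time polynomial in $N$, $T$, $K$ and the network size.

**Lemma 1.** *Given a preorder on a set of users and a cap $P\in[1,\bar p]$, we can find prices in $[1,P]$ that respect the preorder and are $(1+\epsilon)$-optimal among such prices.*

*Proof.* Rounding down respects the preorder, so it suffices to optimize over the grid. Use Boolean variables for the events $p_i\ge\hat p_k$. The revenue is affine in these variables, and every constraint is an implication between two of them. This is a maximum-weight closure problem, which one minimum cut solves [9]. □

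## IV. Single Link Case

In this section we write $f(I)$ for the price of a window.

### A. Pricing Schemes

Prices in $[1,2]$ satisfy (A) automatically. Our first scheme therefore applies Lemma 1 with the inclusion order on windows and the cap $\min\{2,\bar p\}$. It extends the resulting prices $q_i$ to the tariff $g(I)=\max(\{1\}\cup\{q_i:I_i\subseteq I\})$.

**Theorem 1.** *For a single link, we can achieve ratio $(1+\epsilon)\max\{1,\bar p/2\}$. For $\kappa$-similar demands, we can also achieve $(1+\epsilon)\kappa$.*

*Proof.* For any tariff $f$, the prices $\min\{f(I_i),2\}$ respect inclusion and lose at most a factor $\max\{1,\bar p/2\}$. The second bound is the uniform pricing bound of [1]. It applies because
$$OPT\le\kappa N\sup_p pD(p)\le\kappa\sup_p\sum_i pD_i(p).\qquad\square$$

For a wide price range, we use *peak tariffs* $g(I)=\max_{t\in I}p_t$, which clearly satisfy (E) and (A).

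**Lemma 2.** *For every tariff $f$ there is a random peak tariff $g$ such that, for every window $I$,*
$$\mathbb E\big[g(I)\,\mathbf 1\{g(I)\le f(I)\}\big]\ge\frac{f(I)}{5(5e)^{1/4}}.$$

*Proof.* We first describe how to mark slots at a scale $\Delta>0$. Cut the slots into segments from left to right, closing a segment as soon as its $f$-price reaches $\Delta$. The last segment may stay open. In each segment, draw a threshold uniformly from $(0,\Delta]$, and mark the first slot, if any, at which the price of the segment's prefix reaches the threshold.

Fix $I$ and let $x=f(I)$. If $I$ contains a closed segment, then it contains a mark and $x\ge\Delta$. Otherwise $I$ meets at most two segments. In each of them, the prefix price rises by at most $x$ across $I$, by (A) and (E). In both cases,
$$\Pr[I\text{ contains a mark}]\le\min\{1,2x/\Delta\}.\tag{1}$$
In the second case, $I$ contains at most one slot that closes a segment. Removing this slot leaves at most two windows, each of price below $\Delta$. Hence
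$$I\text{ contains no mark}\ \Longrightarrow\ x<2\Delta+\max_{t\in I}f(\{t\}).\tag{2}$$

Now draw levels $\lambda\in(0,\bar p]$ from a Poisson process of intensity $d\lambda/(4\lambda)$. For each level, mark slots independently at scale $2\lambda/5$. Let $p_t$ be the maximum of $f(\{t\})$ and the levels that mark $t$.

We have $g(I)\le x$ exactly when no level above $x$ marks a slot of $I$. By (1), this event has probability at least
$$\exp\Big(-\int_x^\infty\min\{1,5x/\lambda\}\,\frac{d\lambda}{4\lambda}\Big)=(5e)^{-1/4}.$$
It is independent of the levels in $(0,x]$.

If some slot of $I$ has $f$-price at least $x/5$, then $g(I)\ge x/5$ always. Otherwise, (2) shows that every level in $(0,x]$ marks a slot of $I$. The largest such level has distribution function $(y/x)^{1/4}$, and hence mean $x/5$. The bound follows in both cases. □

The best peak tariff on the grid can be computed exactly. Let $L(a,b,k)$ be the best revenue from windows inside $[a,b]$ when the slot prices there are at most $\hat p_k$. Either no slot has price $\hat p_k$, or some slot $t$ does. Thus $L(a,b,k)$ is the larger of $L(a,b,k-1)$ and
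$$\max_{a\le t\le b}\Big\{L(a,t-1,k)+L(t+1,b,k)+\sum_{i:\,t\in I_i\subseteq[a,b]}\hat p_kD_i(\hat p_k)\Big\}.$$
Empty ranges have value $0$, and nonempty ranges with $k=-1$ have value $-\infty$.

**Theorem 2.** *For a single link with arbitrary non-increasing demands, we can achieve ratio $9.61(1+\epsilon)$.*

*Proof.* When $g(I_i)\le f(I_i)$, user $i$ buys at least as much under $g$ as under $f$. By Lemma 2, some peak tariff is within a factor $5(5e)^{1/4}<9.61$ of $f$. Round its slot prices down to the grid. □

### B. Hardness

A graph is *$M$-monotone* if its vertices are linearly ordered, and its edges are oriented and divided into $M$ classes, each of which is the graph of a strictly increasing partial map. Let $\alpha(G)$ denote the independence number. We know of no published source for the following auxiliary lemma, so we prove it in Section VI.

**Lemma 3.** *There are constants $M$ and $\gamma>0$ such that, given an $n$-vertex $M$-monotone graph $G$ and a number $\alpha_0$, it is NP-hard to distinguish $\alpha(G)=\alpha_0$ from $\alpha(G)\le\alpha_0-\gamma n$.*

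Fix rational $\bar p>2$ and $\kappa>1$, and put
$$\theta=\min\{\bar p-2,\kappa-1,1\},\qquad\delta=\theta/(10M).$$
We turn such a graph $G$, with $m\le Mn$ edges, into a pricing instance.

**Time axis.** For each vertex $v$, create points $v^0$ and $v^2$ of heights $0$ and $2M$. For each edge $e=(u,v)$ of class $h\in\{0,\dots,M-1\}$, create points $e^j$ of height $jM+h$, for $j\in\{4,5,6,8,10\}$. Sort the points by height. Break ties by the vertex order, using the tail $u$ for an edge.

The slots are the gaps between consecutive points. We write $(x,y)$ for the window between points $x$ and $y$. Its *type* is the pair of their heights, and its *span* $\ell$ is the difference of the heights. Span is additive over slots.

**Short users.** Each vertex $v$ gives a user with window $(v^0,v^2)$. Each edge $e=(u,v)$ gives six users, with windows
$$(u^2,e^4),\ (e^4,e^6),\ (e^6,e^8),\ (e^8,e^{10}),\ (e^5,e^8),\ (v^2,e^5).$$
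All these spans lie in $[2M,4M)$. Among short windows of one type, the right endpoint is a strictly increasing function of the left endpoint.

Join two short users if one window ends where the other begins. The resulting graph $G'$ is $G$ with every edge subdivided six times. Subdividing an edge twice raises the independence number by one, so $\alpha(G')=\alpha(G)+3m$.

**Long users.** Each of the $7m$ edges of $G'$ gives a user whose window is the union of the two short windows, which we call its *halves*.

**Demands.** A short user has target price $b_i=1+\delta\ell_i$. A long user has target $b_i=2+\delta(\ell_i+1)$, which exceeds the sum of the targets of her halves by $\delta$. All targets are at most $2+0.8\,\theta$. Set
$$D_i(p)=\frac{1+\tau_i(p)}p,\qquad\tau_i(p)=\tfrac14\max\{0,\ \delta/3-|p-b_i|\}.$$
The bonus $\tau_i$ has slope at most $1/4$ and vanishes for $p\ge3$, so $D_i$ is regular. The demands are $\kappa$-similar because $\tau_i\le\delta/12$.

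**Lemma 4.** *This instance has $OPT=N+\frac{\delta}{12}\big(10m+\alpha(G)\big)$.*

*Proof.* Each user yields revenue $1$ plus her bonus. Given a tariff, let $S$ be the set of short users with a positive bonus, and let $e(S)$ count the edges of $G'$ inside $S$. If both halves of a long user $i$ lie in $S$, then (A) gives $f(I_i)<b_i-\delta/3$, so she has no bonus. The number of positive bonuses is therefore at most
$$|S|-e(S)+7m\le\alpha(G')+7m.$$
This proves the upper bound.

Conversely, let $S$ be a maximum independent set of $G'$. Offer the windows of $S$ and all long windows at their targets. Let $f(I)$ be the smaller of $\bar p$ and the least cost of covering $I$ by offered windows. This is a tariff. It remains to show that no offered window has a cover cheaper than its target.

The spans in a cover of $I$ sum to at least the span of $I$. Each offered window costs at least $1$ plus $\delta$ times its span. This settles the short windows.

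Now let $I=(x,z)$ be long, with halves $(x,y)$ and $(y,z)$. A cheaper cover costs less than $3$, so it consists of one long window or at most two short ones. A long window containing $I$ is no cheaper than $I$. No short window contains $I$, whose span is at least $4M$. The cover therefore consists of short windows $(x',y')$ and $(y'',z')$ with
$$x'\le x,\qquad y''\le y',\qquad z\le z'.$$

This cover is cheaper only if the two spans sum to exactly the span of $I$. Then $x'$ and $x$ have equal heights, as do $y'$ and $y''$, and $z'$ and $z$. The possible superscript triples are
$$(0,2,4),\ (0,2,5),\ (2,4,6),\ (2,5,8),\ (4,6,8),\ (6,8,10),\ (5,8,10),$$
so the outer heights determine the middle height. The covering windows thus have the same types as the halves of $I$.

Monotonicity within each type now gives $y'\le y\le y''$. Hence $y'=y=y''$, and the covering windows are the halves themselves. They cannot both be offered, since $S$ is independent. □

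**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix rational $\bar p>2$ and $\kappa>1$, and let $\theta=\min\{\bar p-2,\kappa-1,1\}$. For a single link with $\kappa$-similar demands, ratio $1+9\theta$ is achievable in polynomial time. Ratio $1+c\theta$ is NP-hard, even for regular demands.*

*Proof.* For the algorithm, take the best of the schemes in Theorems 1 and 2, with $\epsilon=\theta/30$. For hardness, our instance has $N=n+13m\le14Mn$ and $OPT\le2N$. By Lemma 4, the optima in the two cases of Lemma 3 differ by at least $\gamma n\delta/12$. Any $c<\gamma/(3360M^2)$ works. □

*Remark.* APX-hardness also holds for the customers of the highway problem. Let user $i$ buy a fixed rate at prices up to $b_i$ and nothing above, with rate $1/b_i$ if she is short and $1/\delta$ if she is long. The same proof, with $S$ the set of short users who buy, gives $OPT=\alpha(G')+\sum_{i\text{ long}}b_i/\delta=O(n)$. The rates come from a fixed finite set of rationals, so after scaling, each user can be replaced by a bounded number of unit-rate users. For such inputs the best item pricing has an approximation scheme [3], while the best tariff has none unless P = NP.

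## V. Tollbooth Case

### A. Pricing Scheme

Let $s_0=\lceil\log_2\bar t\rceil+1$. The *class* of a requested window is the largest $s\le s_0$ such that the window contains a multiple of $2^s$. This multiple is unique, and we call it the *center* $c_i$.

Two windows of one class with different centers are disjoint. For $s<s_0$, a multiple of $2^{s+1}$ separates them. For $s=s_0$, their centers are at least $2\bar t$ apart.

Put $I_i^-=[t_i^1,c_i]$ and $I_i^+=[c_i,t_i^2]$. The scheme has three steps.

- Step 1: For each class, apply Lemma 1 to its users with cap $\bar p$, requiring $q_i\le q_j$ whenever $v_i\preceq v_j$ and $I_i^-\subseteq I_j^-$. With $i$ ranging over the class, form
$$g(v,I)=\max\big(\{1\}\cup\{q_i:v_i\preceq v,\ t_i^1\in I\}\big).$$
- Step 2: Do the same with $I_i^+$ and $t_i^2$.
- Step 3: Output the best of these $2(s_0+1)$ tariffs.

**Theorem 4.** *For the tollbooth case with arbitrary non-increasing demands, we can achieve ratio $2(1+\epsilon)(\lceil\log_2\bar t\rceil+2)$.*

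*Proof.* Each $g$ satisfies (E) and (A). If $i$ and $j$ are in the same class and $t_i^1\in I_j$, then they share a center and $I_i^-\subseteq I_j^-$. Hence Step 1 charges each user $j$ of the class exactly $q_j$. Step 2 is symmetric.

Let $f$ be any tariff, and put $p_i=f(v_i,I_i)$ and $p_i^\pm=f(v_i,I_i^\pm)$. By (E), the prices $p_i^-$ and $p_i^+$ are feasible in Steps 1 and 2, respectively. Since $p_i^\pm\le p_i\le p_i^-+p_i^+$, we have
$$p_iD_i(p_i)\le p_i^-D_i(p_i^-)+p_i^+D_i(p_i^+).$$
Summing over the users shows that the candidates together earn at least $OPT/(1+\epsilon)$. □

### B. Hardness

We build $k$ groups of users that compete for slots. If a given formula is satisfiable, each group can earn its revenue from high prices on a $1/k$ fraction of the slots, and the groups can coexist. Otherwise, a group's revenue is essentially limited by the fraction of slots that it spoils for later groups.

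We use the standard regular form of Label Cover [12], [13]. From a 3-CNF formula of size $n$ and $\eta<1/2$, one can construct in time $n^{O(\log(1/\eta))}$ a biregular bipartite graph on $U\cup U'$, label sets $[A]$ and $\Sigma$ of size $\eta^{-O(1)}$, and maps $\pi_{uw}:[A]\to\Sigma$ on the edges. Labels $a(u)$ and $\sigma(w)$ satisfy the edge $uw$ if $\pi_{uw}(a(u))=\sigma(w)$. If the formula is satisfiable, all edges can be satisfied. Otherwise, at most an $\eta$ fraction can.

Let $k$ be a prime and $\eta=k^{-4}$. Embed $\Sigma$ in a vector space over $\mathbb F_k$ of least dimension, and let $H$ be the set of affine functions from this space to $\mathbb F_k$. Define the set of *colors* $C=U'\times H$ and the subsets
$$S_{u,a}=\{(w,h):w\text{ is adjacent to }u,\ h(\pi_{uw}(a))=0\}.$$
These subsets all have the same size $s$.

**Lemma 5.** *If the formula is satisfiable, there are labels $a(u)$ and a set $S$ of $|C|/k$ colors that contains every $S_{u,a(u)}$. Otherwise, every $z:C\to[0,1]$ satisfies*
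$$\mathbb E_{u\in U}\max_a\ \mathbb E_{c\in S_{u,a}}z(c)\le\mathbb E_{c\in C}\,z(c)+2/k.$$

*Proof.* In the first case, take $S=\{(w,h):h(\sigma(w))=0\}$.

In the second case, call $\sigma$ *heavy* for $w$ if
$$\mathbb E_h[z(w,h)\mid h(\sigma)=0]>\mathbb E_hz(w,h)+1/k.$$
The functions $\chi_\sigma(h)=k\mathbf 1\{h(\sigma)=0\}-1$ are orthogonal under the uniform measure, and have squared norm $k-1$. Heaviness means that $\langle z(w,\cdot),\chi_\sigma\rangle>1/k$. By Bessel's inequality, each $w$ has at most $k^3$ heavy labels.

Give each $u$ its maximizing label $a(u)$, and give each $w$ a random heavy label if it has one. Soundness implies that $\pi_{uw}(a(u))$ is heavy on at most a fraction $k^3\eta=1/k$ of the edges. Averaging over the edges gives the claim, since the graph is biregular. □

**Slots.** Let $R=kA^2$, and order $Z=[R]\times C$ lexicographically. The slots are the strings in $Z^{k+1}$, in lexicographic order. The color of a digit is its $C$-component. For each *stage* $j\in[k]$, we use three nested partitions of the slots into intervals.

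- A *block* fixes the first $j-1$ digits.
- A *run* also fixes the $[R]$-component of digit $j$.
- A *cell* fixes the first $j$ digits.

Thus a block has $R$ runs, and a run has one cell of each color.

**Network and users.** The network is a path. After the source, its nodes are the triples $(j,u,a)\in[k]\times U\times[A]$ in lexicographic order. There is a user $(j,u,a,t)$ for each slot $t$ whose $j$th digit has its color in $S_{u,a}$. Her destination is $(j,u,a)$, and her window runs from $t$ to the end of its stage-$j$ block.

**Demands.** Rank the users $1,\dots,N$ in increasing lexicographic order of $(-j,u,-a,-t)$. Put $\Gamma=4N^2T$ and $\bar p=\Gamma^{N+1}$, and set
$$b_i=\Gamma^{\operatorname{rank}(i)},\qquad D_i(p)=\frac{2b_i}{b_i^2+p^2}.$$
These demands are regular. The revenue $pD_i(p)$ is at most $1$ everywhere, at least $1/2$ on $[b_i/2,b_i]$, and at most $2/N$ outside $(b_i/N,Nb_i]$. We use only these three facts. They also hold for a user who buys rate $1/b_i$ up to a budget $b_i$.

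Let $W=|U|Ts/|C|$. This is the number of users in one stage when each $u$ is restricted to one label.

**Lemma 6.** *If the formula is satisfiable, some item pricing that charges every request a price in $[1,\bar p]$ earns at least $kW/4$.*

*Proof.* Take $a(u)$ and $S$ from Lemma 5. Select the user $(j,u,a(u),t)$ if none of the first $j-1$ digits of $t$ has its color in $S$. The number of selected users is
$$W\sum_{j=1}^k(1-1/k)^{j-1}\ge kW/2.$$
Charge $1$ for each slot on the first link. For each selected user $i$, add a surcharge $b_i/2$ on the last link of her route, in her first slot. Every request then has a price in $[1,\bar p]$.

Suppose that a selected user $i=(j,u,a,t)$ pays the surcharge of another selected user $i'=(j',u',a',t')$. Then $v_{i'}\preceq v_i$ and $t'\in I_i$. If $j'<j$, then $t'$ and $t$ share digit $j'$. Its color lies in $S$ because of $i'$, and outside $S$ because of $i$, which is impossible.

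Hence $j'=j$, and either $u'<u$, or $(u',a')=(u,a)$ and $t'>t$. In both cases $i'$ has the lower rank. These other surcharges total at most $b_i/\Gamma\le b_i/4$, and the base charge is at most $T\le b_i/4$. So user $i$ faces a price in $[b_i/2,b_i]$. □

**Lemma 7.** *If the formula is unsatisfiable, every nonnegative $f$ that satisfies (E) and (A) earns at most $7W$.*

*Proof.* Call user $i$ *active* if her price lies in $(b_i/N,Nb_i]$. The other users yield at most $2$ in total. By (A), each active user has a *witness* slot $w_i\in I_i$ with $f(v_i,\{w_i\})>b_i/(NT)$. If $i'$ has lower rank than $i$, this value exceeds $Nb_{i'}$. By (E), any two active users therefore satisfy
$$v_i\preceq v_{i'},\quad\operatorname{rank}(i')<\operatorname{rank}(i)\quad\Longrightarrow\quad w_i\notin I_{i'}.\tag{3}$$
Let $Y_j$ be the set of witnesses from stage $j$. By (3), the sets $Y_1,\dots,Y_k$ are disjoint.

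Fix a stage $j$, and let $\nu\ge k$ be its cell size. Fix also $u$ and a block, and list the corresponding active users in lexicographic order of $(a,t)$. Along this list, the destinations never move toward the source, and the ranks decrease. All the windows end at the same slot. So for consecutive users $i$ and $i'$, with first slots $t$ and $t'$, (3) gives
$$t\le w_i<t'.$$

This has two consequences. First, among the listed users who start in one cell, all but the last have distinct witnesses in that cell. If $Y_j$ occupies a fraction $z$ of the cell, at most $\nu z+1\le\nu(z+1/k)$ of them start there.

Second, the label $a$ is non-decreasing in time. Hence fewer than $A$ runs of the block are *mixed* for $u$, meaning that listed users with different labels start in them. For given $j$ and $u$, only $As\nu$ users start in any run. The mixed runs of the block thus contribute at most $A^2s\nu=Rs\nu/k$ users. Over all blocks and all $u$, they contribute at most $W/k$.

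Now fix a run, and let $z(c)$ be the fraction of its cell of color $c$ that lies in $Y_j$. If the run is not mixed for $u$, then $u$ contributes at most
$$s\nu\Big(\max_a\mathbb E_{c\in S_{u,a}}z(c)+1/k\Big)$$
active users to it. By Lemma 5, the sum over such $u$ is at most $|U|s\nu(\mathbb Ez+3/k)$.

There are $T/(|C|\nu)$ runs. Stage $j$ therefore has at most $W(|Y_j|/T+4/k)$ active users. Since the sets $Y_j$ are disjoint, there are at most $5W$ active users in all. The revenue is at most $5W+2\le7W$. □

**Theorem 5.** *Consider the tollbooth case on a path, with regular demands and with $\bar p$ and the demand parameters written in binary. The following statements hold both for tariffs and for item pricing.*

1. *Every constant approximation ratio is NP-hard.*
2. *Under ETH, there is a constant $c'>0$ such that no polynomial-time scheme achieves ratio $c'\log\bar t/(\log\log\bar t)^2$ for all large $\bar t$.*

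*Proof.* Lemmas 6 and 7 give a gap of $k/28$ for both problems. The construction takes time $n^{O(k\log k)}$, and $\log\bar p$ obeys the same bound. A large constant $k$ proves the first statement.

For the second, choose a prime $k\in[\sqrt n,2\sqrt n]$. A polynomial-time scheme with ratio below $k/28$ would decide the formula in time $2^{O(\sqrt n\log^2n)}$, contradicting ETH [22]. The longest window has $\bar t\in[T/2,T]$ slots, so $k\le\log_2\bar t=O(k\log^2k)$. Hence $k=\Omega(\log\bar t/(\log\log\bar t)^2)$. □

## VI. Proof of the Auxiliary Lemma

We now prove Lemma 3. Notation in this section is local. We use three published results.

**Gap coloring [19].** For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic.

**Assignment testers [20].** There are constants $Q$ and $\rho>0$, and a polynomial-time algorithm that turns a Boolean circuit into a list of tests. Each test reads $Q$ bits from the circuit's input and an auxiliary string. Every accepted input passes all tests with some auxiliary string. An input at relative distance at least $1/16$ from all accepted inputs fails at least a $\rho$ fraction of the tests, whatever the auxiliary string.

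**Monotone expanders [14].** There are constants $d_0$ and $c_0>0$ such that, for every sufficiently large $n$, one can construct in polynomial time $d_0$ strictly increasing partial maps $\psi$ on $[n]$ with $|\bigcup_\psi\psi(B)|\ge(1+c_0)|B|$ whenever $|B|\le n/2$.

The plan is to make every query of a proof system a translation, since translations preserve lexicographic order. We combine low-degree encoding, finite-difference decoding as in [18], and equality constraints along expanders [17]. The layered ordering follows the monotone replacement product of [15].

*Step 1: Queries at fixed offsets.* Take a coloring instance with $n$ vertices and $m$ edges, where $n$ is large. Put $h=\lceil\log_2n\rceil$, $k=\lceil\log n/\log h\rceil$ and $d=kh$, and choose a prime $q\in(2d,4d]$. Name the vertices by distinct vectors $y\in\{1\}\times\{0,\dots,h-1\}^k$.

By interpolation and homogenization, any coloring with colors $0,1,2$ extends to a homogeneous polynomial $P$ of degree $d$ over $\mathbb F_q$. For every $r\in\mathbb Z^{k+1}$, the coefficient of $t^d$ in $P(r+ty)$ is $P(y)$.

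Encode a univariate polynomial of degree at most $d$ by concatenating the binary Hadamard encodings of its $q$ values. This code has relative distance at least $1/4$. Consider the circuit that accepts two words if both are codewords and their $t^d$-coefficients are distinct elements of $\{0,1,2\}$. It has size $h^{O(1)}$. Index its tests by $u\in[U]$, repeating the list if necessary so that $U$ is large enough for the expanders.

Let $\Lambda=\{0,\dots,(2k+2)qh-1\}^{k+1}$, and let $\Lambda_0$ consist of its points with all coordinates below $(2k+1)qh$. Then $|\Lambda|=n^{O(1)}$ and $|\Lambda_0|\ge|\Lambda|/2$. Moreover, $r+ty\in\Lambda$ whenever $r\in\Lambda_0$ and $0\le t<q$.

A proof consists of strings $F(r)$ of Hadamard codeword length and auxiliary strings $\Pi_i(r)$, for $r\in\Lambda$ and $i\in[m]$. Let $w(r,y)=(F(r+ty))_{0\le t<q}$. For an edge $i=yy'$ and $r\in\Lambda_0$, *test* $(i,u,r)$ runs test $u$ on the input $(w(r,y),w(r,y'))$ with auxiliary string $\Pi_i(r)$.

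For a proper coloring, letting $F(r)$ encode $P(r)$ allows all tests to pass. Conversely, take any proof and fix $r$. Color $y$ by the $t^d$-coefficient of a codeword nearest to $w(r,y)$, using color $0$ if this coefficient is not in $\{0,1,2\}$. If the input of an edge is at distance less than $1/16$ from an accepted pair, each word is at distance less than $1/8$ from its codeword, so the edge is properly colored. For a no-instance, every proof therefore fails at least a $\gamma_0\rho$ fraction of the tests.

The $j$th query of test $(i,u,r)$ reads a bit $b$ of $F(r+o)$ or of $\Pi_i(r+o)$. The choice of table, the index $b$ and the offset $o$ depend only on $(i,u,j)$.

*Step 2: Reading a bit by translations.* Pad all strings to length $h^c$, where $c$ is an absolute integer constant, and index their bits by $b\in[h]^c$. Let $\Omega=\{0,1\}^{c\times h}$, which has size at most $(2n)^c$. For $J\subseteq[c]$, let $e_{b,J}\in\Omega$ have ones exactly at the positions $(a,b_a)$ with $a\in J$.

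For $g:\Omega\to\{0,1\}$ and $s\in\Omega$, define a string $\partial g(s)$ by
$$\partial g(s)_b=\sum_{J\subseteq[c]}g(s\oplus e_{b,J})\bmod2.$$
Encode a string $w$ by the function $\hat w(s)=\sum_bw_b\prod_as_{a,b_a}\bmod2$. The sum above maps the monomial indexed by $b'$ to $\prod_a\mathbf 1\{b_a=b'_a\}$. Hence $\partial\hat w(s)=w$ for every $s$.

*Step 3: Monotone constraints.* Order $X=[m]\times[U]\times\Lambda\times\Omega$ lexicographically, as a set of integer vectors. Each point holds two bits, $g_1$ and $g_2$. The constraint at $x=(i,u,r,s)$ makes three checks.

1. $g_1(x)=g_1(\psi(i,u),r,s)$ for each expander map $\psi$ on $[m]\times[U]$ that is defined at $(i,u)$.
2. $g_2(x)=g_2(i,\psi(u),r,s)$ for each expander map $\psi$ on $[U]$ that is defined at $u$.
3. If $r\in\Lambda_0$, test $(i,u,r)$ passes when $F(r')$ is read as $\partial[g_1(i,u,r',\cdot)](s)$ and $\Pi_i(r')$ as $\partial[g_2(i,u,r',\cdot)](s)$.

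Every point read at $x$ has the form $\phi(x)$, where $\phi$ belongs to a family of at most $M_0=1+2d_0+Q4^c$ strictly increasing partial maps. This is clear for the first two checks. For the third, fix the query number $j$, the set $J$, and the values of the $c$ bits $s_{a,b_a}$. On the points with these values, the map
$$x\mapsto(i,u,r+o,s\oplus e_{b,J})$$
keeps $(i,u)$, and adds to $(r,s)$ an integer vector that depends only on $(i,u)$. It is therefore strictly increasing.

For a yes-instance, the choices $g_1(x)=\widehat{F(r)}(s)$ and $g_2(x)=\widehat{\Pi_i(r)}(s)$ satisfy all constraints.

For a no-instance, suppose that a fraction $\zeta$ of the constraints fail. Replace $g_1$ by its majority over $(i,u)$, and $g_2$ by its majority over $u$. By expansion, each minority set $B$ contains at least $c_0|B|/d_0$ points whose constraints failed. So at most $2(d_0/c_0)\zeta|X|$ points change. Each point is read by at most $M_0$ constraints.

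After the replacement, each fixed $s$ defines one proof $(F,\Pi)$ for Step 1. At least $\gamma_0\rho|X|/2$ constraints then fail their third check. Thus
$$\zeta\,(1+2M_0d_0/c_0)\ge\gamma_0\rho/2,$$
and $\zeta$ is at least a positive absolute constant.

*Step 4: The graph.* As in [21], create a vertex $(x,a)$ for each satisfying assignment to the points read at $x$, numbering these assignments by $a\le4^{M_0}$. Join two vertices if their assignments disagree. The independence number equals the largest number of constraints that can hold together.

Order the vertices lexicographically. Every edge lies in the graph of one of the strictly increasing partial maps
$$(x,a)\mapsto(\phi'^{-1}(\phi(x)),a'),$$
indexed by $(\phi,\phi',a,a')$. The graph is therefore $M$-monotone with $M=M_0^2\,16^{M_0}$, and it has at most $4^{M_0}|X|$ vertices. Taking $\alpha_0=|X|$ proves Lemma 3. □

## VII. Conclusion and Future Work

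Long transfers change both tractable cases of [1]. On one link, a constant fraction of the best tariff's revenue is always obtainable, but unless P = NP an approximation scheme exists only when prices vary by a factor of at most two. On a single-source tree with prices written in binary, the best ratio is $(\log\bar t)^{1-o(1)}$ under ETH.

Our single link hardness constant is very small, and the exact threshold remains open. The tollbooth instances use an exponentially wide price range, so it would be useful to know whether a constant ratio is possible when $\bar p$ is polynomial in the input size. Finally, Theorem 4 outputs a tariff that need not be additive. We leave open whether the best item pricing can be approximated within $O(\log\bar t)$ by an item pricing.

## References

[1] Z. Zheng, R. Srikant, and G. Chen, "Pricing for revenue maximization in inter-datacenter networks," in *INFOCOM*, 2018.

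[2] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On profit-maximizing envy-free pricing," in *SODA*, 2005.

[3] F. Grandoni and T. Rothvoss, "Pricing on paths: A PTAS for the highway problem," in *SODA*, 2011.

[4] I. Gamzu and D. Segev, "A sublogarithmic approximation for highway and tollbooth pricing," in *ICALP*, 2010.

[5] P. Chalermsook, K. Elbassioni, D. Nanongkai, and H. Sun, "Geometric pricing: How low dimensionality helps in approximability," arXiv:1202.2840, 2012.

[6] A. Fiat and A. Wingarten, "Envy, multi envy, and revenue maximization," arXiv:0909.4569, 2009.

[7] A. Schöbel and R. Urban, "The cheapest ticket problem in public transport," arXiv:2106.10521, 2021.

[8] S. Chawla, S. Deep, P. Koutris, and Y. Teng, "Revenue maximization for query pricing," *PVLDB*, vol. 13, no. 1, 2019.

[9] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, 1976.

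[10] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *SODA*, 2001.

[11] P. Briest and P. Krysta, "Buying cheap is expensive: Hardness of non-parametric multi-product pricing," in *SODA*, 2007.

[12] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[13] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[14] J. Bourgain and A. Yehudayoff, "Expansion in $SL_2(\mathbb R)$ and monotone expanders," *Geometric and Functional Analysis*, vol. 23, 2013.

[15] Z. Dvir and A. Wigderson, "Monotone expanders: Constructions and applications," *Theory of Computing*, vol. 6, 2010.

[16] V. Dujmović, A. Sidiropoulos, and D. R. Wood, "Layouts of expander graphs," arXiv:1501.05020, 2015.

[17] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *Journal of Computer and System Sciences*, vol. 43, 1991.

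[18] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *Journal of the ACM*, vol. 45, 1998.

[19] E. Petrank, "The hardness of approximation: Gap location," *Computational Complexity*, vol. 4, 1994.

[20] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, vol. 54, 2007.

[21] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *Journal of the ACM*, vol. 43, 1996.

[22] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.
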